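# THE COST OF INVERSION FREE METHODS FOR THE MATRIX EQUATION $X+A^*X^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the maximal solution $X_+$ of the $m\times m$ equation $X+A^*X^{-1}A=Q$ without inversions. Fix $\kappa>2$. We consider the problems with $X_+\ge\kappa^{-1}I$ and $Q\le I$, and the methods that apply a fixed sequence of matrix products and linear operations in exact arithmetic. For small $\epsilon$, the number of products needed to guarantee error $\epsilon$ has exact order $m\log(m/\epsilon)$, whereas cyclic reduction needs only $O(\log(m/\epsilon))$ products and inversions. The lower bound holds because the best approximation of $X_+$ by polynomials of degree $d$ has error of exact order $\min\{1,md^{-1/m}\}$. The matching upper bound comes from an inversion free variant of cyclic reduction that uses traces. Traces are not needed when $\log\log(1/\epsilon)=O(m)$.

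*2020 Mathematics Subject Classification.* Primary 15A24, 65F45; Secondary 41A10, 65Y20.

*Key words and phrases.* matrix equations, maximal solution, inversion free iteration, cyclic reduction, lower bounds.

## 1. Introduction

This paper is about the cost of solving

$$X+A^*X^{-1}A=Q \tag{1.1}$$

without matrix inversions. Here $A$ and $Q$ are $m\times m$ complex matrices and $Q$ is Hermitian positive definite. Inequalities between Hermitian matrices refer to the positive semidefinite order.

We call $(A,Q)$ *solvable* if (1.1) has a positive definite solution. In that case there is a maximal solution $X_+=X_+(A,Q)$. The fixed point iterates

$$F_0=Q,\qquad F_{n+1}=Q-A^*F_n^{-1}A \tag{1.2}$$

decrease to $X_+$, and the spectral radius satisfies $\rho(X_+^{-1}A)\le1$ (see [4], [7]). The problem is *critical* if $\rho(X_+^{-1}A)=1$.

Zhan [18] replaced the inversion in (1.2) by one step of the Schulz iteration. Guo and Lancaster [7] improved this method to

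$$Y_{n+1}=Y_n(2I-X_nY_n),\qquad X_{n+1}=Q-A^*Y_{n+1}A. \tag{1.3}$$

They proved for (1.3) the same bound $\rho(X_+^{-1}A)^2$ on the asymptotic rate as for (1.2), and they recommended it for parallel computation. Further variants are given in [3] and [10], for example. Such results suggest that little is lost by avoiding inversions.

However, (1.2) is a slow benchmark. For the scalar problem $A=1/2$, $Q=1$, both (1.2) and (1.3) need at least $1/(2\epsilon)-1$ steps to reach error $\epsilon$. The cyclic reduction algorithm of Meini [9], which uses inversions, converges quadratically in the noncritical case, and at least linearly with rate $1/2$ in the critical case (see [6], [2]). We ask how close an inversion free method can come to it. We know of no earlier lower bound for inversion free methods for (1.1).

Let $\mathcal P(m,\kappa)$ be the set of solvable pairs of order $m$ with

$$X_+\ge\kappa^{-1}I,\qquad Q\le I.$$

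Thus $Q$, $X_+$ and all the $F_n$ have condition number at most $\kappa$. Fix $\kappa>2$, and let $\epsilon$ be below a threshold depending only on $\kappa$. For methods consisting of a fixed sequence of matrix products and linear operations, we prove the following in exact arithmetic, with constants depending only on $\kappa$.

1. The least number of products that guarantees error $\epsilon$ on $\mathcal P(m,\kappa)$ is $\Theta(m\log(m/\epsilon))$.
2. If any number of products can be formed in parallel, the least number of rounds is $m\log_2(m/\epsilon)+O(m)$.

Both lower bounds hold even if $Q=I$ and $A^{-1}$ is supplied. In contrast, we show that $\log_2(m^2/\epsilon)+O(1)$ steps of cyclic reduction suffice. Avoiding inversions therefore multiplies the worst case number of matrix operations by at least a constant times $m$. The upper bound in the first statement uses the trace as one of its linear operations. With only products, adjoints and linear combinations we obtain $O((m+\log\log(1/\epsilon))\log(m/\epsilon))$.

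Bounding the number of products through the degree is a classical idea (see, e.g., [8]). So is the gap between polynomial and rational approximation at a branch point [11]. What is new here is the sharp dependence on $m$ for (1.1), and an algorithm that attains it.

Section 2 defines the class of methods. In Section 3, we find the exact order of the sensitivity of $X_+$ to a shift of $Q$. Section 4 converts this into bounds for polynomial approximation. Section 5 contains uniform estimates for cyclic reduction. In Section 6, we use them to remove its inversions and to prove the two statements above. The examples in Section 7 show the roles of the hypotheses.

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Logarithms without a subscript are natural.

## 2. Preliminaries

An *inversion free program* forms a finite sequence of $m\times m$ matrices, beginning with $I,A,Q$ and ending with the output. Each new matrix is the product of two earlier ones, or a fixed real-linear function of the earlier ones. The program may depend on $m$, $\kappa$ and $\epsilon$, but not on $(A,Q)$.

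Only products are counted. The *depth* is the largest number of products in a chain of operations, each of which uses the result of the preceding one. A program is *plain* if its linear operations are linear combinations and adjoints. For example, $n$ steps of (1.3) with $X_0=Q$ and $Y_0=I$ form a plain program. Methods based on QR factorizations, which are also called inverse free [1], use divisions and square roots and are not covered.

A *polynomial map* is a matrix function whose entries are polynomials in the real and imaginary parts of the entries of $A$ and $Q$. A *Laurent polynomial of degree at most $d$* is a function $\sum_{j=-d}^dC_jt^j$ with matrix coefficients. A product at most doubles the degree, and a linear operation does not increase it. This gives the following.

**Lemma 2.1.** *The output of an inversion free program of depth $k$ is a polynomial map of degree at most $2^k$. If $A$ is nonsingular and the inverses of the two data matrices are supplied as further inputs, the output for $(tA,Q)$, $t>0$, is a Laurent polynomial in $t$ of degree at most $2^k$.*

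We need some standard facts about a solvable pair. Induction in (1.2) shows that $(tA,Q')$ is solvable, with

$$X_+(tA,Q')\ge X_+(A,Q),\qquad\text{if } 0\le t\le1,\ Q'\ge Q. \tag{2.1}$$

It also shows that $X_+(C^*AC,C^*QC)=C^*X_+(A,Q)C$ for nonsingular $C$.

On the unit circle,

$$\psi(z):=Q+zA+\bar zA^*=(I+zX_+^{-1}A)^*X_+(I+zX_+^{-1}A). \tag{2.2}$$

Since $\psi(z)+\psi(-z)=2Q$, we have $0\le\psi\le2Q$. Let $\mu$ be normalized arc length. Since $\rho(X_+^{-1}A)\le1$, Jensen's formula gives

$$\log\det X_+=\int\log\det\psi\,d\mu. \tag{2.3}$$

Let $T_n(A,Q)$ be the block tridiagonal matrix with $n$ block rows that has $Q$ on the diagonal, $A$ below it and $A^*$ above it. Block elimination from the bottom has pivots $F_0,\dots,F_{n-1}$ (cf. [13]). Hence $T_n(A,Q)>0$, and the leading block of its inverse satisfies

$$(T_n(A,Q)^{-1})_{11}=F_{n-1}^{-1}\to X_+^{-1}. \tag{2.4}$$

Also $T_n(-A,Q)>0$, so $T_n(A,Q)\le2I$ when $Q\le I$.

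Finally, since $1-e^{-x}\le x$,

$$X_+\le X\le e^xX_+\quad\text{implies}\quad\|X-X_+\|\le x\|X\|. \tag{2.5}$$

## 3. Sensitivity of the maximal solution

Perturbation bounds for $X_+$ away from the critical case are given in [17]. Fractional exponents are familiar in degenerate cases (see [14]), and estimates for general spectral factors can be found in [5]. We need bounds that are sharp in both the exponent and the dependence on $m$.

Write $X(\delta)=X_+(A,Q+\delta I)$. By (2.3),

$$\log\det(X_+^{-1}X(\delta))=\int\log\det(I+\delta\psi^{-1})\,d\mu,\qquad\delta>0. \tag{3.1}$$

**Theorem 3.1.** *If $(A,Q)\in\mathcal P(m,\kappa)$ and $0<\delta\le1$, then*

$$X_+\le X(\delta)\le\exp\big(\sqrt{3\kappa}\,m\,\delta^{1/(2m)}\big)X_+.$$

*Proof.* Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $X_+^{-1}A$, and put $s=\sqrt{3\kappa}\,\delta^{1/(2m)}$. From $0\le\psi\le2I$ and (2.2),

$$\det(\psi+\delta I)-\det\psi\le(2+\delta)^m-2^m\le3^m\delta,\qquad\det\psi\ge\kappa^{-m}\prod_i|1+\lambda_iz|^2.$$

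Therefore,

$$\det(I+\delta\psi^{-1})\le1+\prod_i\frac{s^2}{|1+\lambda_iz|^2}\le\prod_i\Big(1+\frac{s^2}{|1+\lambda_iz|^2}\Big).$$

For $|\lambda|\le1$, the scalar pair $(\lambda,1+|\lambda|^2)$ has maximal solution $1$. For this pair, (3.1) gives

$$\int\log(1+s^2|1+\lambda z|^{-2})\,d\mu=\log x,$$

where $x\ge1$ and $x+|\lambda|^2/x=1+|\lambda|^2+s^2$. Thus

$$s^2=(x-1)(1-|\lambda|^2/x)\ge(x-1)^2/x\ge(\log x)^2.$$

It follows that $\det(X_+^{-1}X(\delta))\le e^{ms}$. By (2.1), every eigenvalue of $X_+^{-1}X(\delta)$ is at least $1$, so none exceeds $e^{ms}$. □

For every $\kappa>2$, both the exponent and the factor $m$ are attained. From now on, for such $\kappa$, let

$$\beta=\min\{1,\sqrt{\kappa-1}-1\}.$$

**Theorem 3.2.** *For $\kappa>2$ and $m\ge1$, there is a real nonsingular $A_0$ with $(A_0,I)\in\mathcal P(m,\kappa)$ such that*

$$\|X_+(A_0,(1+\delta)I)-X_+(A_0,I)\|\ge\frac{\beta}{11\kappa}\,m\,\delta^{1/(2m)},\qquad0<\delta\le m^{-2m}.$$

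*Proof.* Let $N$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Put

$$J=I+\beta N,\qquad Q_0=I+J^*J,\qquad A_0=Q_0^{-1/2}JQ_0^{-1/2}.$$

Then $I\le Q_0\le\kappa I$. The identity solves (1.1) for the pair $(J,Q_0)$, and (2.3) gives $\det X_+(J,Q_0)=1$. Hence $X_+(J,Q_0)=I$ and $X_+(A_0,I)=Q_0^{-1}\ge\kappa^{-1}I$.

Let $\Delta=X_+(J,Q_0+\delta I)-I\ge0$. Since $(1+\delta)Q_0\ge Q_0+\delta I$, the difference in the theorem is at least $Q_0^{-1/2}\Delta Q_0^{-1/2}$. It is therefore enough to prove $\|\Delta\|\ge\beta m\delta^{1/(2m)}/11$.

The equation for $I+\Delta$ reads $\Delta=\delta I+J^*(I-(I+\Delta)^{-1})J$. So $\Delta>0$ and

$$\Delta=\delta I+J^*(I+\Delta^{-1})^{-1}J.$$

If $y=w+J^*y'$, the Cauchy–Schwarz inequality gives, for every vector $u$,

$$|u^*y|^2\le(u^*\Delta u)\big(\delta^{-1}\|w\|^2+y'^*(I+\Delta^{-1})y'\big).$$

Take $u=\Delta^{-1}y$ and iterate. For any sequence $y_i\to0$, with $w_i=y_i-J^*y_{i+1}$, we obtain

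$$y_0^*\Delta^{-1}y_0\le\delta^{-1}\sum_{i\ge0}\|w_i\|^2+\sum_{i\ge1}\|y_i\|^2. \tag{3.2}$$

We build the $y_i$ from discrete Laguerre functions, written in matrix form. Let $h=\beta\delta^{1/(2m)}/8$ and $r=1-h$. Then $mh\le\beta/8$ and $r^m\ge7/8$. Define

$$M=(rI+N)(I+rN)^{-1},\qquad D=\frac1\beta(M^{-1}-I)=\frac h\beta(I-N)(rI+N)^{-1}.$$

Since $I-N^*N=e_1e_1^*$, we have

$$I-M^*M=(1-r^2)(I+rN^*)^{-1}e_1e_1^*(I+rN)^{-1}=gg^*$$

for a vector $g$. Taking determinants gives $\|g\|^2=1-r^{2m}$. Since $\rho(M)=r<1$, telescoping gives

$$\sum_{i\ge0}|g^*M^ix|^2=\|x\|^2\quad\text{for all }x. \tag{3.3}$$

The Neumann series gives $\|D\|\le2(h/\beta)mr^{-m}\le1/2$. The function $f(z)=((1-z)/(r+z))^m$ is analytic and bounded by $4^m$ for $|z|\le1/2$. By Cauchy's estimates and $N^m=0$, we have $\|f(N)\|\le8^m$. Hence $\|D^m\|\le(8h/\beta)^m=\delta^{1/2}$.

Let the $k$th component of $y_i$ be $g^*M^iD^{m-k}g$, for $1\le k\le m$. The $k$th component of $y_i-y_{i+1}$ is then $\beta g^*M^{i+1}D^{m-k+1}g$. Thus

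$$w_i=\beta\,(g^*M^{i+1}D^mg)\,e_1.$$

By (3.3), the right side of (3.2) is at most

$$\delta^{-1}\|D^mg\|^2+\sum_{k=0}^{m-1}\|D^kg\|^2\le\tfrac73\|g\|^2.$$

The last component of $y_0$ is $\|g\|^2$, so the left side is at least $\|g\|^4/\|\Delta\|$. Finally, $\|g\|^2\ge1-e^{-2mh}\ge\frac74mh$. Therefore $\|\Delta\|\ge\frac34mh=\frac3{32}\beta m\delta^{1/(2m)}$, which is enough. □

For an individual critical problem, the exponent is governed by the Jordan structure.

**Lemma 3.3.** *Let $(A,Q)$ be critical with $Q\le I$, and let $p$ be the size of the largest Jordan block of $X_+^{-1}A$ with a unimodular eigenvalue. There are $a,b>0$ such that, for $0<\delta\le1$ and $0\le t\le1$,*

$$\|X_+(A,(1+\delta)Q)-X_+(A,Q)\|\ge a\delta^{1/(2p)},$$

$$\|X_+(tA,Q+\delta I)-X_+(tA,Q)\|\le b\delta^{1/(2p)}.$$

*Proof.* Put $\omega(\delta)=\int\log(1+\delta\|\psi^{-1}\|)\,d\mu$. By (2.2), $\psi$ is singular only at the points $-\bar\lambda$, where $\lambda$ is a unimodular eigenvalue of $X_+^{-1}A$. Near such a point, $\|\psi(z)^{-1}\|$ has exact order $|z+\bar\lambda|^{-2q}$, where $q$ is the size of the largest block for $\lambda$. Rescaling the variable of integration by $\delta^{1/(2q)}$ near each such point shows that $\omega(\delta)$ has exact order $\delta^{1/(2p)}$ on $(0,2]$.

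By (3.1), $\omega(\delta)\le m\|X_+^{-1}\|\,\|X(\delta)-X_+\|$. The first inequality follows, since $(1+\delta)Q\ge Q+\delta\|Q^{-1}\|^{-1}I$.

For the pair $(tA,Q)$, the function in (2.2) is $t\psi+(1-t)Q\ge\psi/2$. The corresponding integral in (3.1) is thus at most $m\,\omega(2\delta)$. The second inequality follows from (2.5). □

We will apply these results along the segment $(tA,Q)$, on which $Q$ is constant. By (2.1), this segment stays in $\mathcal P(m,\kappa)$ if $(A,Q)$ belongs to that class. Put

$$\Phi(\tau)=X_+((1-\tau)A,Q)-X_+(A,Q),\qquad0\le\tau\le1.$$

**Lemma 3.4.** *If $(A,Q)$ is solvable, $Q\le I$ and $0\le\tau<1$, then $0\le\Phi(\tau)\le X(\tau)-X_+$ and*

$$\|\Phi(\tau)\|\ge\|X_+(A,(1+\tau)Q)-X_+\|-2\tau.$$

*Proof.* We have

$$T_n((1-\tau)A,Q)=(1-\tau)T_n(A,Q)+\tau T_n(0,Q)\le T_n(A,Q+\tau I).$$

The first assertion follows from (2.1) and (2.4). For the second, let $X'=X_+(A,(1+\tau)Q)\le2I$. Then

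$$X_+((1-\tau)A,Q)=(1-\tau)X_+(A,Q/(1-\tau))\ge(1-\tau)X'\ge X'-2\tau I.\qquad□$$

## 4. Polynomial approximation

Define

$$E_d(m,\kappa)=\inf_P\ \sup_{(A,Q)\in\mathcal P(m,\kappa)}\|P(A,Q)-X_+(A,Q)\|,$$

where $P$ ranges over the polynomial maps of degree at most $d$. Our upper bound uses the Fejér kernel.

**Theorem 4.1.** *For each $d\ge2$ there is a polynomial $P_d$ in the noncommuting variables $A,A^*,Q$, of degree at most $d$ and independent of $m$, such that*

$$0\le P_d(A,Q)-X_+\le2\big(X(2/d^2)-X_+\big)$$

*for every solvable pair with $Q\le I$. On $\mathcal P(m,\kappa)$ its error is at most $8\sqrt\kappa\,md^{-1/m}$.*

*Proof.* Let $\delta=2/d^2$ and

$$r(x)=\frac{1-\cos(d\arccos(1-x))}{d^2x}.$$

This is a polynomial of degree $d-1$ with $r(0)=1$. On $(0,2]$ it satisfies $0\le r(x)\le\min\{1,\delta/x\}\le2\delta/(x+\delta)$. So $q(x)=(1-r(x))/x$ is a polynomial of degree $d-2$, and

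$$0\le\frac1x-q(x)\le2\Big(\frac1x-\frac1{x+\delta}\Big),\qquad0<x\le2.$$

For $n\ge d$, the leading block $Y$ of $q(T_n(A,Q))$ does not depend on $n$. It is a polynomial of degree at most $d-2$ in $A,A^*,Q$. By (2.4),

$$0\le X_+^{-1}-Y\le2(X_+^{-1}-X(\delta)^{-1}).$$

Take $P_d=Q-A^*YA$. The first assertion follows because

$$A^*(X_+^{-1}-X(\delta)^{-1})A=X(\delta)-X_+-\delta I.$$

The second follows from Theorem 3.1, (2.5) and $\|X(\delta)\|\le3/2$. □

The next lemma is a version of Bernstein's classical lower bound for the approximation of $\tau^\alpha$. It requires only bounds on the size of the function.

**Lemma 4.2.** *Let $0<\alpha\le1/2$, $0<a\le b$, $d\ge1$ and $\sigma=1/(8d^2)$. Suppose that a matrix function $\Phi$ satisfies*

$$\|\Phi(\tau)\|\le b\tau^\alpha\ \text{ on }[0,\tfrac12],\qquad\|\Phi(\tau)\|\ge a\tau^\alpha-2\tau\ \text{ on }[0,\sigma].$$

*If $P$ is a Laurent polynomial in $1-\tau$ of degree at most $d$, then*

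$$\epsilon:=\sup_{0\le\tau\le1/2}\|P(\tau)-\Phi(\tau)\|\ge\frac{a^2\sigma^\alpha}{80(9b+2)}.$$

*Proof.* The rational function $R(\tau)=(P(\tau)-P(0))/\tau$ can have poles only at $1$ and $\infty$, each of order at most $d$. On $\Sigma=[\sigma,1/2]$ we have $\|R\|\le(b\sigma^\alpha+2\epsilon)/\sigma$.

For $0<u<v$, the Green function of the complement of $[u,v]$ with pole at $\infty$ is at most

$$\log\frac{1+\sqrt{u/v}}{1-\sqrt{u/v}}$$

on $[0,u]$. Let $g_\infty$ and $g_1$ be the Green functions of the complement of $\Sigma$ with poles at $\infty$ and $1$. The map $\tau\mapsto\tau/(1-\tau)$ sends $1$ to $\infty$ and $\Sigma$ to $[\sigma/(1-\sigma),1]$. Hence both $g_\infty$ and $g_1$ are at most $\log\frac{2d+1}{2d-1}$ on $[0,\sigma]$.

Apply the maximum principle to the subharmonic function $\log\|R\|-dg_\infty-dg_1$. Since $\big(\frac{2d+1}{2d-1}\big)^{2d}\le9$, we get

$$\|R\|\le9(b\sigma^\alpha+2\epsilon)/\sigma\quad\text{on }[0,\sigma].$$

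For $0<\theta\le1$, it follows that

$$(a\theta^{1/2}-2\theta)\sigma^\alpha\le\|\Phi(\theta\sigma)\|\le2\epsilon+9\theta(b\sigma^\alpha+2\epsilon)\le20\epsilon+9b\theta\sigma^\alpha.$$

Now take $\theta^{1/2}=a/(2(9b+2))$. □

**Theorem 4.3.** *Let $\kappa>2$ and $c=10^{-6}\beta^2\kappa^{-5/2}$, and let $A_0$ be as in Theorem 3.2. For all $m,d\ge1$, every Laurent polynomial $G$ of degree at most $d$ satisfies*

$$\sup_{1/2\le t\le1}\|G(t)-X_+(tA_0,I)\|\ge c\min\{1,md^{-1/m}\}. \tag{4.1}$$

*Consequently,*

$$c\min\{1,md^{-1/m}\}\le E_d(m,\kappa)\le8\sqrt\kappa\min\{1,md^{-1/m}\}.$$

*Proof.* First let $d\ge m^m$, so that $\sigma\le m^{-2m}$. By Theorems 3.1 and 3.2, Lemma 3.4 and (2.5), the function $\Phi$ for $(A_0,I)$ satisfies the hypotheses of Lemma 4.2 with

$$\alpha=\frac1{2m},\qquad a=\frac{\beta m}{11\kappa},\qquad b=\sqrt{3\kappa}\,m.$$

Since $9b+2\le18\sqrt\kappa\,m$ and $\sigma^\alpha\ge d^{-1/m}/3$, we obtain (4.1). For $d<m^m$, use the result for degree $m^m$.

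The lower bound for $E_d$ follows by restricting a polynomial map to the pairs $(tA_0,I)$. The upper bound follows from Theorem 4.1 and from $\|Q-X_+\|\le1$. □

We have not tried to optimize $c$. Note that degree greater than $m^m$ is needed even for the fixed error $c/2$.

Some iterations choose their coefficients from the data, for instance by norm scaling or line search. The lower bound persists for them if several problems of order $m$ are combined into one matrix.

**Corollary 4.4.** *Let $\kappa>2$, $m\ge1$ and $0<\epsilon<c$. There is a finite block diagonal matrix $A=\operatorname{diag}(A_1,\dots,A_s)$, with every $(A_j,I)\in\mathcal P(m,\kappa)$, that has the following property. Every plain program with error at most $\epsilon$ at $(A,I)$ has depth at least $m\log_2(cm/\epsilon)$, even if the program is chosen with knowledge of $A$.*

*Proof.* Let $d$ be the largest integer less than $(cm/\epsilon)^m$. Let $\mathcal K_t$ be the closed set of $m\times m$ matrix polynomials $G$ of degree at most $d$ with $\|G(t)-X_+(tA_0,I)\|\le\epsilon$.

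By (4.1), the sets $\mathcal K_t$, $1/2\le t\le1$, have empty intersection. The intersection over any $d+1$ distinct values of $t$ is compact. Hence finitely many of the sets, say those for $t_1,\dots,t_s$, already have empty intersection.

Take $A_j=t_jA_0$. By (1.2), $X_+(A,I)$ has the diagonal blocks $X_+(A_j,I)$. A plain program of depth $k$ returns $\operatorname{diag}(G(t_1),\dots,G(t_s))$ for a single polynomial $G$ of degree at most $2^k$. Thus $2^k\ge d+1\ge(cm/\epsilon)^m$. □

There is also an obstruction at every critical problem.

**Theorem 4.5.** *Let $(A,Q)$ and $p$ be as in Lemma 3.3. The following hold, with positive constants depending on $(A,Q)$.*

(i) *The best uniform approximation of $X_+(tA,Q)$ on $0\le t\le1$ by polynomials in $t$ of degree at most $d$ has error of exact order $d^{-1/p}$.*

(ii) *If a polynomial $G$ of degree at most $d$ satisfies $X_+(tA,Q)\le G(t)\le Q$ on $[0,1]$, then $\|G(1)-X_+(A,Q)\|\ge c'd^{-2/(2p-1)}$.*

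*Proof.* We may assume $a\le\min\{1,b\}$ in Lemma 3.3. The upper bound in (i) follows from that lemma and Theorem 4.1. The lower bound follows from Lemmas 3.3, 3.4 and 4.2.

In (ii), we have $0\le G\le I$, so Markov's inequality gives $\|G'\|\le d^2$ on $[0,1]$. Thus $G(1)-X_+\ge\Phi(\tau)-d^2\tau I$, and

$$\|G(1)-X_+\|\ge a\tau^{1/(2p)}-3d^2\tau.$$

Choose $\tau$ so that $\tau^{1-1/(2p)}=a/(6d^2)$. □

The iterates in [18] and [7] always lie between $X_+$ and $Q$. Consider any inversion free iteration with this property, fixed coefficients and at most $\nu$ products per step. By (ii), its error after $n$ steps is at least a constant times $2^{-2\nu n/(2p-1)}$. It therefore cannot converge superlinearly on any critical problem.

## 5. Uniform estimates for cyclic reduction

We recall the method of [9].

**Algorithm 5.1.** Take $B_0=A$ and $S_0=X_0=Q$. For $k=0,1,\dots$, compute

$$\begin{aligned}B_{k+1}&=-B_kS_k^{-1}B_k,\\S_{k+1}&=S_k-B_kS_k^{-1}B_k^*-B_k^*S_k^{-1}B_k,\\X_{k+1}&=X_k-B_k^*S_k^{-1}B_k.\end{aligned}$$

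In the critical case $S_k$ may tend to a singular matrix, even when $X_+$ is well conditioned. We need to bound how much it can decrease in one step.

For $(A,Q)\in\mathcal P(m,\kappa)$, put

$$L=X_+^{-1/2}AX_+^{-1/2},\qquad W_n=\sum_{j=0}^{n-1}L^j(L^j)^*,\qquad\Gamma=(81\kappa)^{2m}.$$

Then $\rho(L)\le1$ and $I+L^*L=X_+^{-1/2}QX_+^{-1/2}\le\kappa I$. The following estimate is in the spirit of Turán's power sum method [16].

**Lemma 5.2.** *If $n$ is a power of $2$, then $W_{2n}\le\Gamma W_n$.*

*Proof.* If $n<m$, then

$$W_{2n}=W_n+\sum_{j<n}L^jL^n(L^n)^*(L^j)^*\le(1+\|L\|^{2n})W_n\le\kappa^mW_n.$$

Otherwise, let $\nu$ be the power of $2$ with $m\le\nu<2m$. Put $h=n/\nu$ and $G=L^h$. Then

$$W_n=\sum_{i<\nu}G^iW_h(G^i)^*,\qquad W_{2n}=\sum_{j<2\nu}G^jW_h(G^j)^*.$$

Interpolate $z^j$ in Newton's form at the $m$ eigenvalues of $G$, counted with multiplicity. These lie in the closed unit disk, so the divided difference of order $i$ has modulus at most $\binom ji$. By the Cayley–Hamilton theorem,

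$$G^j=\sum_{i<m}c_{ij}G^i,\qquad\sum_i|c_{ij}|\le\sum_i\binom ji2^i=3^j.$$

For every vector $u$, we therefore have

$$\|W_h^{1/2}(G^j)^*u\|^2\le9^j\max_{i<m}\|W_h^{1/2}(G^i)^*u\|^2\le9^ju^*W_nu.$$

Summing over $j<2\nu$ gives $W_{2n}\le81^\nu W_n$. □

**Theorem 5.3.** *Let $(A,Q)\in\mathcal P(m,\kappa)$. For all $k\ge0$, we have $X_+\le X_k\le Q$ and*

$$0<S_{k+1}\le S_k\le\Gamma^2S_{k+1}, \tag{5.1}$$

$$\|X_k-X_+\|\le4m^2\log(81\kappa)\,2^{-k}, \tag{5.2}$$

$$T_{2^k}(A,Q)\ge(\kappa m)^{-1}(2\Gamma)^{-k}I. \tag{5.3}$$

*Proof.* Algorithm 5.1 commutes with congruences, so we first consider the pair $(L,I+L^*L)$. We use Gramian formulas of a type that is standard for Riccati recursions. Put $\Delta_n=(L^n)^*W_n^{-1}L^n$. We claim that, for $n=2^k$,

$$B_k=\pm W_n^{-1}L^n,\qquad S_k=W_n^{-1}+\Delta_n,\qquad X_k=I+\Delta_n. \tag{5.4}$$

This holds for $k=0$. Assume it for $k$, and write $G=L^n$, so that $W_{2n}=W_n+GW_nG^*$. The Woodbury formula gives $S_k^{-1}=W_n-W_nG^*W_{2n}^{-1}GW_n$. Substitution yields

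$$B_kS_k^{-1}B_k=W_{2n}^{-1}G^2,\qquad B_kS_k^{-1}B_k^*=W_n^{-1}-W_{2n}^{-1},\qquad B_k^*S_k^{-1}B_k=\Delta_n-\Delta_{2n}.$$

This proves (5.4) for $k+1$. In particular, $S_k>0$, and both $S_k$ and $X_k$ decrease.

For $U,V>0$, the inequalities $GUG^*\le V$ and $G^*V^{-1}G\le U^{-1}$ are equivalent. Lemma 5.2 thus gives $\Delta_n\le(\Gamma-1)W_n^{-1}$. Hence

$$S_k\le\Gamma W_n^{-1}\le\Gamma^2W_{2n}^{-1}\le\Gamma^2S_{k+1},$$

which proves (5.1).

The same equivalence, applied to $LW_jL^*\le W_{j+1}$, gives $\Delta_{j+1}\le\Delta_j$. Also $\det(I+\Delta_j)=\det W_{j+1}/\det W_j$. Therefore,

$$(1+\|\Delta_{2n}\|)^n\le\prod_{j=n}^{2n-1}\det(I+\Delta_j)=\frac{\det W_{2n}}{\det W_n}\le\Gamma^m.$$

For the original pair, this says that $X_+\le X_{k+1}\le\exp(2^{-k}m\log\Gamma)X_+$. Now (2.5) gives (5.2) for $k\ge1$. The case $k=0$ is trivial.

Finally, let $U$ be the block lower bidiagonal matrix with $n$ block rows, $I$ on the diagonal and $L$ below it. Then $T_n(L,I+L^*L)\ge U^*U$. The blocks of $U^{-1}$ are $(-L)^{i-j}$ for $i\ge j$. Its Frobenius norm gives

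$$\|U^{-1}\|^2\le n\operatorname{tr}W_n\le m(2\Gamma)^k.$$

Undoing the congruence and using $X_+\ge\kappa^{-1}I$, we get (5.3). □

For $0<\epsilon\le1/2$, put

$$K=\big\lceil\log_2\big(8m^2\log(81\kappa)/\epsilon\big)\big\rceil. \tag{5.5}$$

By (5.2), $K$ steps give error at most $\epsilon/2$. Each step needs one inversion and five products. The same $K$ works for the matrix in Corollary 4.4, because the algorithm acts separately on its blocks.

## 6. Inversion free variant of cyclic reduction

The Schulz step [15] for a matrix $S>0$ is $Z\leftarrow Z(2I-SZ)$. It squares $I-S^{1/2}ZS^{1/2}$. Thus, if $\theta S^{-1}\le Z\le S^{-1}$ initially, then after $\ell$ steps

$$\big(1-e^{-\theta2^\ell}\big)S^{-1}\le Z\le S^{-1}. \tag{6.1}$$

By (5.1), an approximate inverse of $S_{k-1}$ is a starting value for $S_k$ with $\log(1/\theta)=O(m)$. This leads to the following method.

**Algorithm 6.1.** Take $\hat B_0=A$, $\hat S_0=\hat X_0=Q$ and $Z_{-1}=I$. For $k=0,\dots,K-1$, obtain $Z_k$ by $\ell$ Schulz steps for $\hat S_k$ starting from $Z_{k-1}$, and compute

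$$\begin{aligned}\hat B_{k+1}&=-\hat B_kZ_k\hat B_k,\\\hat S_{k+1}&=\hat S_k-\hat B_kZ_k\hat B_k^*-\hat B_k^*Z_k\hat B_k,\\\hat X_{k+1}&=\hat X_k-\hat B_k^*Z_k\hat B_k.\end{aligned}$$

We control the errors in the semidefinite order, as is done for approximate elimination in linear systems (see, e.g., [12]). Constants implied by $O(\cdot)$ depend only on $\kappa$.

**Theorem 6.2.** *Let $0<\epsilon\le1/2$, let $K$ be given by (5.5), and put*

$$\lambda=\frac1{\kappa m(2\Gamma)^{K+1}},\qquad\eta=\frac{\lambda\epsilon}{4K},\qquad\ell=\big\lceil\log_2\big(4\Gamma^2\log(1/\eta)\big)\big\rceil.$$

*For every $(A,Q)\in\mathcal P(m,\kappa)$, Algorithm 6.1 gives*

$$Q=\hat X_0\ge\dots\ge\hat X_K\ge X_+,\qquad\|\hat X_K-X_+\|\le\epsilon.$$

*It is a plain program with $O((m+\log_2\log_2(1/\epsilon))\log(m/\epsilon))$ products.*

*Proof.* For $0\le k\le K$, let $H_k$ be the block tridiagonal matrix with $2^{K+1-k}$ block rows, diagonal $(X_k,S_k,\dots,S_k)$, subdiagonal blocks $B_k$ and superdiagonal blocks $B_k^*$. Define $\hat H_k$ in the same way from Algorithm 6.1.

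Let $\mathcal S(H)$ be the Schur complement left after eliminating the even-numbered blocks. The map $\mathcal S$ is order preserving and homogeneous on positive definite matrices, and $H_{k+1}=\mathcal S(H_k)$. By (5.3), $H_0\ge\lambda I$. Hence $H_k\ge\lambda I$ for all $k\le K$.

Put $\xi=\epsilon/(4K)$, so that $(1+\xi)^K\le1+\epsilon/2$. We prove by induction that

$$H_k\le\hat H_k\le(1+\xi)^kH_k\qquad(k\le K), \tag{6.2}$$

$$(1-\eta)\hat S_k^{-1}\le Z_k\le\hat S_k^{-1}\qquad(k<K). \tag{6.3}$$

We have $\hat H_0=H_0$. Suppose that (6.2) holds up to $k<K$ and that (6.3) holds below $k$. Then $S_j\le\hat S_j\le2S_j$ for $j\le k$. Also $\hat S_j$ and $\hat X_j$ decrease for $j\le k$, so they are at most $I$.

If $k\ge1$, then (5.1) gives

$$\hat S_k^{-1}\ge Z_{k-1}\ge\tfrac12\hat S_{k-1}^{-1}\ge\tfrac14S_{k-1}^{-1}\ge\frac1{4\Gamma^2}S_k^{-1}\ge\frac1{4\Gamma^2}\hat S_k^{-1}.$$

The two outer bounds on $Z_{k-1}$ also hold for $k=0$, since $\kappa^{-1}I\le Q\le I$. Now (6.1) and the choice of $\ell$ give (6.3) for $k$.

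Write $\mathcal S(\hat H_k)=D-C^*(I\otimes\hat S_k^{-1})C$. Here $D\le I$ consists of the odd-numbered diagonal blocks, and $C$ couples them to the even-numbered ones. Then

$$\hat H_{k+1}=D-C^*(I\otimes Z_k)C.$$

Since $\mathcal S(\hat H_k)>0$, we have $C^*(I\otimes\hat S_k^{-1})C\le D\le I$. Hence (6.3) gives

$$\mathcal S(\hat H_k)\le\hat H_{k+1}\le\mathcal S(\hat H_k)+\eta I.$$

As $\eta I\le\xi H_{k+1}$, this proves (6.2) for $k+1$.

The leading block of (6.2) gives $X_K\le\hat X_K\le(1+\epsilon/2)X_K$. The error bound follows from $X_K\le I$ and (5.2). The number of products is $(2\ell+5)K$. Since $\log(1/\eta)=O(mK)$, we have $\ell=O(m+\log K)$, which gives the stated count. □

The double logarithm arises from computing the inverses to high accuracy. It can be removed if the linear operation $M\mapsto(\operatorname{tr}M)I$ is allowed.

**Theorem 6.3.** *For $0<\epsilon\le1/2$, there is an inversion free program with $O(m\log(m/\epsilon))$ products and error at most $\epsilon$ on $\mathcal P(m,\kappa)$. Its linear operations are linear combinations, adjoints and traces.*

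*Proof.* We store scalars as multiples of $I$, and count multiplications by computed scalars as products. The Faddeev–LeVerrier recursion

$$N_1=I,\qquad c_j=\operatorname{tr}(MN_j)/j,\qquad N_{j+1}=c_jI-MN_j$$

gives $c_m=\det M$ and $N_m=\operatorname{adj}M$ with $m$ products.

We maintain a scalar $\gamma_k\in[3/4,1]$ and the exact multiples $\gamma_kB_k$, $\gamma_kS_k$, $\gamma_kX_k$ of the iterates of Algorithm 5.1. We start with $\gamma_0=1$.

At step $k$, put $\tilde S=\gamma_kS_k$. We first find $Z_k$ with

$$\Big(1-\frac1{3m}\Big)\tilde S^{-1}\le Z_k\le\tilde S^{-1}.$$

For $k\ge1$, the same property at step $k-1$, together with (5.1), gives

$$\tfrac38\Gamma^{-2}\tilde S^{-1}\le\tfrac34Z_{k-1}\le\tilde S^{-1}.$$

This also holds for $k=0$ with $Z_{-1}=I$. By (6.1), $O(m)$ Schulz steps from $\frac34Z_{k-1}$ suffice.

The eigenvalues of $M=Z_k\tilde S$ lie in $[1-1/(3m),1]$, so $\zeta=\det M\in[2/3,1]$. We compute $\zeta$ and

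$$(\operatorname{adj}M)Z_k=\zeta\tilde S^{-1}.$$

The formulas of Algorithm 5.1 are homogeneous of degree one. A bounded number of further products therefore gives $\gamma=\zeta\gamma_k\in[1/2,1]$ and the matrices $\gamma B_{k+1}$, $\gamma S_{k+1}$, $\gamma X_{k+1}$. Multiply all four by $2-\gamma$. The new scalar is $\gamma_{k+1}=1-(1-\gamma)^2\in[3/4,1]$.

After $K$ steps we have used $O(mK)$ products. Each repetition of the last rescaling squares the distance of the scalar from $1$. Thus $O(K)$ further products give $\gamma X_K$ with $0\le1-\gamma\le\epsilon/2$. By (5.2), this output has error at most $\epsilon$. □

We can now state the main result.

**Theorem 6.4.** *Fix $\kappa>2$, and let $c$ be as in Theorem 4.3. For $m\ge1$ and $0<\epsilon\le c^2$, consider the inversion free programs with error at most $\epsilon$ on $\mathcal P(m,\kappa)$.*

(i) *Their least depth lies between $m\log_2(cm/\epsilon)$ and $\lceil m\log_2(8\sqrt\kappa\,m/\epsilon)\rceil$.*

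(ii) *Their least number of products is $\Theta(m\log(m/\epsilon))$.*

*The lower bounds remain true if the program need only work for $Q=I$ and real nonsingular $A$, and if $A^{-1}$ is supplied as an input.*

*Proof.* By Lemma 2.1 and (4.1), a program of depth $k$ has error at least $c\min\{1,m2^{-k/m}\}$. This is so even under the conditions in the last sentence of the theorem. Since $\epsilon\le c^2<c$, we get

$$k\ge m\log_2(cm/\epsilon)\ge\tfrac12m\log_2(m/\epsilon).$$

The number of products is at least the depth, so Theorem 6.3 completes the proof of (ii).

All words of length at most $2^k$ in $A,A^*,Q$ can be formed in depth $k$. Hence so can $P_{2^k}$, and Theorem 4.1 gives the upper bound in (i). □

The program used for the upper bound in (i) has a very large number of products. We do not claim that one program is optimal in both senses.

## 7. Examples

The first example shows, with small constants, that a lower bound proportional to $m$ can hold even when $\rho(X_+^{-1}A)=0$.

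**Example 7.1.** With $N$ as in the proof of Theorem 3.2, let

$$A=\tfrac13N,\qquad Q=\tfrac16\big((1+\delta)I+4N^*N\big),\qquad0\le\delta\le1.$$

Then $6X_+=I+\operatorname{diag}(x_1,\dots,x_m)$, where

$$x_1=\delta,\qquad x_{j+1}=\delta+\frac{4x_j}{1+x_j}.$$

These pairs belong to $\mathcal P(m,6)$, and $X_+^{-1}A$ is nilpotent. By (5.4), cyclic reduction is exact after $\lceil\log_2m\rceil$ steps.

We have $0\le x_m\le5$, with $x_m=0$ at $\delta=0$. Since $4x/(1+x)$ is increasing and is at least $2x$ on $[0,1]$, we have $x_m\ge1$ at $\delta=2^{1-m}$.

Suppose that an inversion free program of depth $k$ has error at most $1/24$ on this family. It yields a real polynomial in $\delta$, of degree at most $2^k$, that is within $1/4$ of $x_m$ on $[0,1]$. Markov's inequality gives $\frac12\le\frac{11}2\,4^k\,2^{1-m}$. Hence $k\ge(m-5)/2$.

The next example shows that the condition $\kappa>2$ cannot be weakened.

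**Example 7.2.** Let $(A,Q)\in\mathcal P(m,2)$. The matrix $L$ of Section 5 then has $\|L\|\le1$. The matrix $\Delta=X_+^{-1/2}X(\delta)X_+^{-1/2}-I\ge0$ satisfies

$$\Delta=\delta X_+^{-1}+L^*\Delta(I+\Delta)^{-1}L.$$

For $x=\|\Delta\|$, this gives $x\le2\delta+x/(1+x)$, and so $x\le2\delta+\sqrt{2\delta}$. Theorem 4.1 now gives $E_d(m,2)\le8/d$ for all $m$ and $d$. Thus depth $\log_2(1/\epsilon)+O(1)$ suffices for $\kappa=2$, independently of $m$.

The last example shows that very few inversions are needed to escape the lower bound.

**Example 7.3.** Let $A$ be nonsingular, and define

$$\begin{pmatrix}U_n\\V_n\end{pmatrix}=\begin{pmatrix}QA^{-1}&-A^*\\A^{-1}&0\end{pmatrix}^n\begin{pmatrix}Q\\I\end{pmatrix}.$$

Induction shows that $V_n$ is nonsingular and that $F_n=U_nV_n^{-1}$. Moreover, $F_{2^k-1}=X_k$, since both are the Schur complement of $T_{2^k}(A,Q)$ onto its leading block.

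By (5.2), repeated squaring therefore gives error $\epsilon$ on $\mathcal P(m,\kappa)$, for nonsingular $A$, with $O(\log(m/\epsilon))$ products and two inversions. One inversion is that of $A$, which by Theorem 6.4 does not help on its own. The other is performed at the very end.

All these results concern exact arithmetic. In the examples used for the lower bounds, $X_+$ is a well conditioned matrix but depends very sensitively on the data. We have not analyzed rounding errors in Algorithm 6.1. We also leave open whether plain programs can attain the order $m\log(m/\epsilon)$ when $\log\log(1/\epsilon)$ is much larger than $m$.
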